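# Exact and Unbiased Inference for Causal Survival Effects with Arbitrarily Weak Negative Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative-control causal survival forests center the treatment at a bridge function for the latent propensity score. Inference in a leaf then requires an accurate estimate of that bridge. We ask whether exact inference is possible when the bridge is unknown, and perhaps not identified. For bridges that are linear in known features, we construct randomized confidence sets for the subgroup survival effect and for the forest's weighted effect. At every sample size and every proxy strength, they cover the true value with probability exactly $1-\alpha$, and any other value with probability at most $1-\alpha$. At regular laws they agree to first order with the Wald interval. The hidden confounder is unrestricted, and completeness is not assumed. For the sharp null, our test is exact conditionally on the hidden confounders, and we characterize all tests with this property. The main tool is an exactly unbiased version of the Wald test for any polynomial restriction on a bounded mean vector.

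## 1 Introduction

Negative controls allow adjustment for a confounder that is never measured [2, 3, 4]. Gao et al. [1] use them to learn heterogeneous effects on censored outcomes. Their treatment bridge $q$ reproduces the latent propensity score, whereas the usual bridge reproduces its inverse. The residual $A-q(Z,X)$ therefore has mean zero given the hidden confounder, like the centered assignment in a randomized trial.

In a trial, this property leads to exact inference. Here $q$ is unknown. The leaf-level intervals of [1, Proposition 3.6] are asymptotic and require nuisance errors of order $o_p(n^{-1/4})$. The authors note that such accuracy is not assured when the bridge equations are poorly conditioned. This suggests a question: *does exact inference survive when the bridge is unknown, and how much power does it cost?*

The tests and intervals of [2, 3, 4, 5] are also asymptotic, and [6] studies simultaneous inference with weak proxies. Smucler, Robins and Rotnitzky [7] show that Wald intervals are not uniformly valid under weak proxies. They argue that inverting a score test does not generally help, and they construct uniformly valid sets in a binary setting. Further impossibility results appear in [8, 9].

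The exact methods for weak instruments [10, 11] test all endogenous coefficients together. In our problem the bridge coefficients are nuisance parameters. Maximizing a p-value over them can retain first-order efficiency [12, 13], but it only bounds the null rejection probability from above. Where the bound is strict, nearby false hypotheses are rejected with probability below $\alpha$.

Our contributions are the following.

1. *Method.* We remove the bridges by Cramer's rule. We then multiply an unbiased estimate of the squared restriction by a nonnegative weight computed from the other units.
2. *Exactness at no first-order cost.* The resulting confidence sets are exact and unbiased for every $n$, and match the Wald interval at regular laws (Theorems 3.3 and 3.4). We know of no earlier proximal procedure with both properties.
3. *Randomization inference.* Under the sharp null, the test is exact given all hidden confounders, even with dependent censoring. For a categorical $Z$, every such test is built from the same determinants (Theorem 3.6).
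4. *Weak proxies.* The determinant test attains the power envelope of unbiased tests whenever the proxy strength is of larger order than $n^{-1/2}$, by however little (Theorem 3.7).

**Organization.** Section 2 gives the setting and earlier work on exact tests. Section 3 presents the construction and its guarantees. Section 4 discusses limitations, and the appendix contains the proofs.

## 2 Background

### 2.1 Problem Formulation

Each unit has covariates $X$, a hidden confounder $U$, a binary treatment $A$, negative controls $Z$ and $W$, and potential event and censoring times $T(a)$ and $C(a)$. Write $T=T(A)$ and $C=C(A)$. We observe $n$ independent copies of $(X,W,Z,A,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=\mathbf 1\{T\le C\}$. The units belong to a fixed subgroup, such as a leaf of a tree grown on separate data. All expectations are taken within that subgroup.

For a horizon $h$, let $G(a)$ be $\min\{T(a),h\}$ or $\mathbf 1\{T(a)>h\}$. Put $G=G(A)$ and $\tau(X,U)=\mathbb E[G(1)-G(0)\mid X,U]$.

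**Assumption 1.** For $a=0,1$, $(A,Z)\perp (T(a),C(a),W)\mid X,U$.

**Assumption 2.** There are known bounded vectors $b=b(Z,X)$ and $c=c(W,X)$ in $\mathbb R^d$, and unknown functions $q=\beta^\top b$ and $f_a=\gamma_a^\top c$, such that
$$
\mathbb E[A-q\mid X,U]=0,\qquad \mathbb E[G(a)-f_a\mid X,U]=0 .
$$

**Assumption 3.** $C\perp T\mid X,W,Z,A$, and one of the following holds:

- (i) The conditional law of $C$ is known, and $\mathbb P(C>h\mid X,W,Z,A)$ is bounded away from zero.
- (ii) That law is unknown, $(X,W,Z)$ takes finitely many values, and $T$, $C$ and $h$ are positive integers.

The independence and bridge conditions are those of [1]. The linear form is automatic when $X$ is categorical and $Z,W$ are categorical with equally many levels. The bridges need not be unique, and their coefficients have no known bound.

We consider the estimands $\theta_j=\mathbb E[w_j\tau(X,U)]/\mathbb E[w_j]$, assuming a nonzero denominator, where
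$$
w_0=1,\qquad w_1=\mathbb E[(A-q)^2\mid X,U],\qquad w_2=\mathbb E[A(A-q)\mid X,U].
$$
Here $\theta_0$ is the subgroup average effect and $\theta_1$ is the target $\tau^w_{\mathcal S}$ of [1]. The weight $w_2$ is nonnegative if $q\le1$. If $A\perp Z\mid X,U$, it equals the latent overlap weight $\operatorname{Var}(A\mid X,U)$. Our results for $\theta_0$ use only the outcome bridges, and those for $\theta_2$ use only the treatment bridge.

### 2.2 Similar and Unbiased Tests Preliminaries

A test is a statistic $\phi\in[0,1]$, read as the probability of rejection. It is *similar* if $\mathbb E\phi=\alpha$ under every null law. It is *unbiased* if $\mathbb E\phi\le\alpha$ under the null and $\mathbb E\phi\ge\alpha$ under every alternative. Fix $\alpha\in(0,1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(1-\alpha/2)$.

Polynomials in a mean have unbiased estimators [14]. Adding a small multiple of such an estimator to $\alpha$ gives a similar test with little power. McCormack [15] studies the existence of unbiased tests for algebraic multinomial hypotheses. Sturma, Drton and Leung [16] use U-statistics to test polynomial constraints asymptotically near singularities. Kong [17] uses unbiased estimates of determinants in peer prediction.

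The closest antecedent of our construction is Wijsman's method [18]; see also [19]. It produces similar tests in exponential families by applying a differential operator to an auxiliary function. We use a distribution-free analogue in which deleting observations replaces differentiation. The auxiliary function solves a second-order form of Stein's equation [20]. The difficulty is to keep $\phi$ in $[0,1]$ on every data set while letting it approach the Wald test.

## 3 Method

### 3.1 Eliminating the Bridge Functions

Let $M=\mathbb E[cb^\top]$ and $M_a=\mathbb E[\mathbf 1\{A=a\}bc^\top]$. Weak negative controls make these matrices nearly singular.

**Proposition 3.1.** *Under Assumptions 1–3, fix $\theta\in\{\theta_0,\theta_1,\theta_2\}$. There are a known function $\xi$ of one observation, with values in the unit ball of some $\mathbb R^k$, and known homogeneous polynomials $\mathsf N,\mathsf D$ of a common degree $p\ge2$, such that*
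$$
\mathsf N(\mu)=\theta\,\mathsf D(\mu),\qquad \mu=\mathbb E\xi. \tag{1}
$$
*This holds whether or not $\theta$ is identified. Moreover, $\mathsf D(\mu)\ne0$ if $M,M_0,M_1$ are nonsingular and, in case (ii), every cell of $(X,W,Z,A)$ has positive probability of $Y\ge h$.*

The simplest instance is $\theta_2$ in case (i). Let $\widetilde G$ be the inverse-censoring-weighted outcome. Then, up to scale,
$$
\mathsf N(\mu)-t\,\mathsf D(\mu)=\det\mathbb E\left[\binom{c}{\widetilde G-tA}\binom{b}{A}^{\!\top}\right]. \tag{2}
$$

**Example 3.2 (A fair coin from three units).** Suppose there are no covariates, $Z$ is binary and $W$ is real. For three units, the determinant with rows $(1,Z_i,A_i)$ lies in $\{-1,0,1\}$. It records the orientation of the triangle with vertices $(Z_i,A_i)$. Given the hidden confounders, the rows are independent, and the bridge places their means in a common plane through the origin. The determinant therefore has mean zero, so both orientations are equally likely.

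If treatment changes neither event nor censoring times, this remains true given the points $(W_i,Y_i)$. Split the sample into triples and discard those in which either triangle is degenerate. Given that $m$ triples remain, the number with matching orientations is exactly $\operatorname{Binomial}(m,1/2)$. No bridge has been estimated. The next construction keeps this exactness and recovers the power lost by using signs alone.

### 3.2 The Exact Test

Let $P$ be a nonzero homogeneous polynomial of degree $p\ge2$ on $\mathbb R^k$. Let $\kappa$ be the symmetric $p$-linear form with $\kappa(x,\dots,x)=P(x)$. Any polynomial restriction on a mean can be put in this form by appending a constant coordinate.

Set $\psi_i=(\xi_i,\xi_i\xi_i^\top)$ and $\widehat\zeta=n^{-1/2}\sum_i\psi_i$. For a general point $\zeta=(y,\Omega)\in\mathbb R^k\times\mathbb R^{k\times k}$, define, with Frobenius norms,
$$
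V=n^{-1/2}\nabla P(y)^\top\Omega\nabla P(y),\qquad
R^2=\sum_{r=2}^p\|D^rP(y)\|^2,\qquad N^2=\|\nabla P(y)\|^2+R^2 .
$$
Both $R$ and $N$ are positive. Where $V>0$, put
$$
\mathcal T=\frac{P(y)}{\sqrt V},\qquad \Lambda=\frac N{\sqrt V},\qquad
\delta=\frac RN+\frac1{\sqrt n},\qquad \eta=\Lambda^{2p+2}\delta,\qquad \ell=\log\frac1\eta .
$$
Elsewhere put $\eta=\infty$. At $\widehat\zeta$, $\mathcal T$ is the Wald statistic with an uncentered variance estimate:
$$
\mathcal T=\sqrt n\,P(\bar\xi)\Big/\Big\{n^{-1}\sum_i(\nabla P(\bar\xi)^\top\xi_i)^2\Big\}^{1/2}.
$$
The index $\eta$ is small when $P$ is nearly linear on the scale of sampling error and no single unit matters much.

We next smooth the Wald rejection region. Let $H_0\equiv\alpha$. For $j\ge1$, choose a smooth even function $H_j^\circ$ with $\int H_j^\circ\varphi=\alpha$ that is nondecreasing in $|s|$ and rises from 0 to 1 within $||s|-z|\le z/(2j)$. Sliding a narrow ramp gives such a function. Set
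$$
H_j=\frac{jH_j^\circ+\alpha}{j+1},\qquad
g_j(s)=\frac1{\varphi(s)}\int_s^\infty(u-s)\{H_j(u)-\alpha\}\varphi(u)\,du ,
$$
so that $g_0=0$.

Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. The thresholds $L_1<L_2<\cdots$ are fixed in (10) below and depend only on $(\alpha,p,k)$. Define
$$
g(s,\ell)=\sum_{j\ge1}\chi(\ell/L_j)\{g_j(s)-g_{j-1}(s)\},\qquad F(\zeta)=\frac{g(\mathcal T,\ell)}V,
$$
with $F=0$ where $V\le0$. The test is
$$
\phi_P=\alpha+n^p\operatorname{avg}\left[\kappa(\xi_{i_1},\dots,\xi_{i_p})\,\kappa(\xi_{i_{p+1}},\dots,\xi_{i_{2p}})\,
F\Big(\widehat\zeta-n^{-1/2}\sum_{l=1}^{2p}\psi_{i_l}\Big)\right]. \tag{3}
$$
The average is over ordered tuples of distinct indices. The argument of $F$ involves only units outside the tuple. If $n<2p$ or $P\equiv0$, set $\phi_P=\alpha$.

**Algorithm 1 (Exact confidence set).**

1. Form $\xi_1,\dots,\xi_n$, $\mathsf N$ and $\mathsf D$ as in Proposition 3.1.
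2. Draw one independent $\nu\sim\operatorname{Uniform}(0,1)$.
3. Return $\mathcal C=\{t\in\mathbb R:\phi_{\mathsf N-t\mathsf D}\le\nu\}$.

### 3.3 Theory

**Theorem 3.3 (An exactly unbiased Wald test).** *Let $\|\xi_i\|\le1$ for all $i$.*

*(a) On every data set, $0\le\phi_P\le1$.*

*(b) If the $\xi_i$ are i.i.d. with mean $\mu$, then $\mathbb E\phi_P=\alpha+P(\mu)^2K$, where $K\in[0,\infty)$ may depend on $n$, $P$ and their law.*

*(c) For every $\varepsilon>0$ there is $\eta_0=\eta_0(\varepsilon,\alpha,p,k)>0$ such that, on every data set with $\eta\le\eta_0$ and $||\mathcal T|-z|\ge\varepsilon$,*
$$
\big|\phi_P-\mathbf 1\{|\mathcal T|>z\}\big|\le\varepsilon .
$$

Part (b) includes the singular points of $\{P=0\}$, where the Wald statistic need not be asymptotically normal. Part (c) is deterministic and uniform in $n$ and $P$.

**Theorem 3.4 (Exact confidence sets).** *Under Assumptions 1–3, for every $n$,*
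$$
\mathbb P(\theta\in\mathcal C)=1-\alpha,\qquad \mathbb P(t\in\mathcal C)\le1-\alpha\quad\text{for all }t\in\mathbb R .
$$
*Suppose also that the law is fixed, $\mathsf D(\mu)\neq0$, and $\sigma^2=\operatorname{Var}\{\nabla(\mathsf N/\mathsf D)(\mu)^\top\xi\}>0$. Let $\widehat\theta=\mathsf N(\bar\xi)/\mathsf D(\bar\xi)$. For every $\varepsilon\in(0,z)$, with probability tending to one,*
$$
\Big[\widehat\theta\pm(z-\varepsilon)\frac\sigma{\sqrt n}\Big]\subseteq\mathcal C\subseteq\Big[\widehat\theta\pm(z+\varepsilon)\frac\sigma{\sqrt n}\Big].
$$

In case (ii), $\widehat\theta$ is the maximum likelihood estimator in the unrestricted multinomial model, and $\sigma^2$ is the information bound in that model. Exactness thus has no first-order cost, although both bridges and the censoring law are unknown.

**Remark 3.5 (Heterogeneity and randomization).** The difference between the effects in two leaves also satisfies (1). Multiply each leaf's $\xi$ by its leaf indicator, and use $\mathsf N\mathsf D'-\mathsf N'\mathsf D$ and $\mathsf D\mathsf D'$. This gives an exact unbiased test of heterogeneity. To avoid randomization, one may report $\{t:\phi_{\mathsf N-t\mathsf D}<1-\varepsilon\}$. By Markov's inequality, its coverage is at least $1-\alpha/(1-\varepsilon)$.

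For the sharp null, the treatment bridge gives a stronger form of exactness. Write $\widetilde b=(b^\top,A)^\top$. For a set $I$ of $d+1$ units, let $\widetilde b_I$ be the matrix with columns $\widetilde b_i$, $i\in I$.

**Theorem 3.6 (Exactness given the hidden confounders).**

*(a) Suppose Assumption 1 holds, the treatment bridge in Assumption 2 exists, and $(T(1),C(1))=(T(0),C(0))$. Let $G^\circ$ be any bounded function of $(Y,\Delta)$, and let $\xi$ be $(c^\top,G^\circ)^\top\widetilde b^\top$ times a constant that makes $\|\xi\|\le1$. Then*
$$
\mathbb E\big[\phi_{\det}\mid (X_i,U_i,W_i,T_i(0),C_i(0))_{i\le n}\big]=\alpha .
$$

*(b) Let $Z$ have $d$ levels, with indicator vector $b$. A function $\phi$ of $(A_i,Z_i)_{i\le n}$ has mean $\alpha$ under every product law that admits a common $q$ with $\mathbb E[A_i-q(Z_i)]=0$ for all $i$ if and only if*
$$
\phi=\alpha+\sum_{|I|=d+1}\det(\widetilde b_I)\,r_I\big((A_i,Z_i)_{i\notin I}\big)
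$$
*for some functions $r_I$. In particular, $\phi\equiv\alpha$ when $n\le d$.*

Part (a) does not use Assumption 3. Part (b) shows that conditional exactness requires some restriction on the bridge, and that the triples in Example 3.2 cannot be replaced by pairs.

Finally, let the proxies weaken as $n$ grows. Take $P=\det$ on $p\times p$ matrices, where $p=d+1$, as in (2) or Theorem 3.6(a). Let $\mu_n=\mathbb E\xi$ have singular values $\lambda_1\ge\dots\ge\lambda_p$. Let $u_n,v_n$ be unit singular vectors for $\lambda_p$, and put $\sigma_n^2=\mathbb E(u_n^\top\xi v_n)^2$. The value $\lambda_p$ is the distance to the null. The value $\lambda_d$ is at least a fixed multiple of the smallest singular value of $M$, so it reflects proxy strength.

**Theorem 3.7 (Optimality under weak proxies).** *Consider testing $\det\mathbb E\xi=0$, with the law of the observations otherwise unrestricted.*

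*(a) Suppose $\sqrt n\lambda_d\to\infty$, $\liminf\sigma_n>0$ and $\sqrt n\lambda_p/\sigma_n\to r<\infty$. Then*
$$
\mathbb E\phi_{\det}\to\Phi(r-z)+\Phi(-r-z),
$$
*and no sequence of unbiased level-$\alpha$ tests has larger limiting power.*

*(b) Suppose the eigenvalues of $\mathbb E[\operatorname{vec}\xi\,(\operatorname{vec}\xi)^\top]$ are bounded away from zero. If $\sqrt n\lambda_p\to\infty$, then $\mathbb E\phi_{\det}\to1$. Otherwise no sequence of level-$\alpha$ tests has power tending to one.*

## 4 Discussion

Exact inference does not require an accurate bridge estimate. Weak negative controls reduce the power of our tests, but they do not change the level or make the tests biased.

The results have limitations. The bridges must lie in known finite-dimensional spaces, and confidence sets under an unknown censoring law are obtained only for discrete data. The test (3) is an existence construction: its thresholds are conservative, direct evaluation takes order $n^{2p}$ terms, and we have not studied it numerically. When $\eta$ is large, it simply rejects with probability $\alpha$. The set $\mathcal C$ can therefore be empty or the whole line. Unbounded sets are a familiar consequence of weak identification [9].

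Two directions remain. One is to choose $F\ge0$ for good power at moderate $n$, which is a linear program for categorical data. The other is to extend Theorem 3.7 to the polynomials for $\theta_0$ and $\theta_1$.

## References

[1] Z. Gao, K. Hong, L. Ma, Q. Wu, Z. Izzo and R. Liu. Causal survival forests with negative controls. arXiv:2608.19749, 2026.

[2] W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

[3] X. Shi, W. Miao, J. Nelson and E. Tchetgen Tchetgen. Multiply robust causal inference with double-negative control adjustment for categorical unmeasured confounding. *JRSS B*, 2020.

[4] Y. Cui, H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *JASA*, 2024.

[5] A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

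[6] P. Wang, Q. Huang, J. Huang and Y. Zhou. Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257, 2026.

[7] E. Smucler, J. Robins and A. Rotnitzky. On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. 2025.

[8] E. Graham and A. Rotnitzky. On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350, 2026.

[9] J.-M. Dufour. Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica*, 1997.

[10] T. Anderson and H. Rubin. Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.*, 1949.

[11] G. Imbens and P. Rosenbaum. Robust, accurate confidence intervals with a weak instrument. *JRSS A*, 2005.

[12] R. Berger and D. Boos. P values maximized over a confidence set for the nuisance parameter. *JASA*, 1994.

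[13] S. Chaudhuri and E. Zivot. A new method of projection-based inference in GMM with weakly identified nuisance parameters. *J. Econometrics*, 2011.

[14] P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.

[15] A. McCormack. On the existence of unbiased hypothesis tests: an algebraic approach. Preprint, 2025.

[16] N. Sturma, M. Drton and D. Leung. Testing many constraints in possibly irregular models using incomplete U-statistics. *JRSS B*, 2024.

[17] Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*, 2020.

[18] R. Wijsman. Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.*, 1958.

[19] Yu. Linnik. *Statistical Problems with Nuisance Parameters*. AMS, 1968.

[20] C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Sixth Berkeley Symposium*, 1972.

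[21] W. Bruns and U. Vetter. *Determinantal Rings*. Springer, 1988.

[22] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## Appendix A: Proofs

### Proof of Proposition 3.1

Assumptions 1 and 2 give
$$
M\beta=\mathbb E[cA],\qquad M_a\gamma_a=\mathbb E[\mathbf 1\{A=a\}bG].
$$
Put $D=\det M$, $D_a=\det M_a$, $\widetilde\beta=\operatorname{adj}(M)\mathbb E[cA]$ and $\widetilde\gamma_a=\operatorname{adj}(M_a)\mathbb E[\mathbf 1\{A=a\}bG]$. Then $\widetilde\beta=D\beta$ and $\widetilde\gamma_a=D_a\gamma_a$, even when the matrices are singular.

Let $Q_t=c^\top(D_0\widetilde\gamma_1-D_1\widetilde\gamma_0)-tD_0D_1$, which equals $D_0D_1(f_1-f_0-t)$. Conditioning on $(X,U)$ gives
$$
\mathbb E Q_t=D_0D_1(\theta_0-t),\qquad
\mathbb E[(DA-\widetilde\beta^\top b)^2Q_t]=D^2D_0D_1\,\mathbb E[w_1](\theta_1-t).
$$
The left sides are homogeneous polynomials of degrees $2d+1$ and $4d+1$ in finitely many bounded moments, one of which is $\mathbb E1$.

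For $\theta_2$, take the matrix in (2) with $G$ in place of $\widetilde G$. Subtract from its last column the combination of the others with coefficients $\beta$. Its determinant becomes
$$
D\,\mathbb E[(A-q)(G-tA)]=D\,\mathbb E[w_2](\theta_2-t).
$$
Here we used $G=G(0)+A\{G(1)-G(0)\}$ and $\mathbb E[(A-q)G(0)]=0$.

Each of the three expressions has the form $\mathsf N-t\mathsf D$. The polynomial $\mathsf N$ is linear in the moments involving $G$, and $\mathsf D$ does not involve them. It remains to make those moments observable.

In case (i), $\widetilde G$ is bounded and observed, and has the same mean as $G$ given $(X,W,Z,A)$. Substitute it for $G$. Let $\xi$ collect the variables whose means appear, scaled into the unit ball.

In case (ii), let $\xi$ be the cell indicator of $(X,W,Z,A,\min(Y,h+1),\Delta)$. For a cell $v$ of $(X,W,Z,A)$ and $s\le h$, put
$$
r_{vs}=\mathbb P(v,\,Y\ge s),\qquad d_{vs}=\mathbb P(v,\,Y=s,\,\Delta=1),\qquad \Pi=\prod_{v,s}r_{vs}.
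$$
Both $r_{vs}$ and $d_{vs}$ are linear in $\mu$. If $\Pi>0$, then $\mathbb P(T>s\mid v)=\prod_{s'\le s}(1-d_{vs'}/r_{vs'})$. Hence $\Pi\,\mathbb E[G\mid v]$ is a homogeneous polynomial of the same degree as $\Pi$, and $\Pi\mathsf N$ is a homogeneous polynomial in $\mu$. Replace $(\mathsf N,\mathsf D)$ by $(\Pi^2\mathsf N,\Pi^2\mathsf D)$. Both vanish when $\Pi=0$, so (1) holds there too. The last claim follows from the displayed factorizations. ∎

### Two auxiliary lemmas

**Lemma A.1.** *Each $g_j$ is smooth, even and nonnegative, and*
$$
g_j''-2sg_j'+(s^2-1)g_j=H_j-\alpha,\qquad |g_j^{(r)}(s)|\le C_{j,r}(1+|s|)^{-2-r}. \tag{4}
$$

*Proof.* The equation is $(g_j\varphi)''=(H_j-\alpha)\varphi$. Evenness follows because $(H_j-\alpha)\varphi$ is even and has integral zero.

For $s\ge0$ we have $(g_j\varphi)'(s)=-\int_s^\infty(H_j-\alpha)\varphi\le0$, since $H_j$ is nondecreasing there and the integral vanishes at $s=0$. As $g_j\varphi\to0$ at infinity, $g_j\ge0$.

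For large $s$, $H_j$ is constant, so $g_j(s)$ is a constant multiple of $\int_0^\infty ue^{-su-u^2/2}du$. Differentiating under the integral gives the bounds. ∎

**Lemma A.2.** *Let $n\ge m$ and $f:\{1,\dots,n\}^m\to\mathbb R$. Suppose $f$ sums to zero over each of $s$ specified coordinates when the others are held fixed. Then its average over tuples of distinct indices is at most $C_m\|f\|_\infty n^{-\lceil s/2\rceil}$ in absolute value.*

*Proof.* By inclusion–exclusion, the sum over distinct tuples is a fixed linear combination of sums indexed by partitions of the $m$ coordinates. Each runs over the tuples that are constant on every block. Such a sum vanishes if a specified coordinate forms a block by itself. Every other partition has at most $m-\lceil s/2\rceil$ blocks. Finally, there are at least $(n/m)^m$ distinct tuples. ∎

### Proof of Theorem 3.3

Assume $n\ge2p$. Otherwise (a) and (b) are trivial, and (c) is vacuous for small $\eta_0$ because $\eta\ge n^{-1/2}$.

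The thresholds will satisfy $L_{j+1}\ge4L_j$. Then $g(\cdot,\ell)$ is always a convex combination of two consecutive $g_j$, so $F\ge0$. The function $F$ is smooth because it vanishes near $\{V\le0\}$.

The three factors in each term of (3) are independent and bounded. Each $\kappa$ factor has mean $P(\mu)$. This proves (b), with $K=n^p\,\mathbb EF(n^{-1/2}\sum_{i>2p}\psi_i)$.

For (a) and (c), fix a data set. Below, $C$ and $C_0$ depend only on $(p,k)$, and $C_j$ depends only on $(j,\alpha,p,k)$. None depends on $n$, $P$, the data or the thresholds.

**Step 1: localization.** Let
$$
\mathcal Z=\Big\{\widehat\zeta-n^{-1/2}\sum_{i\in I}t_i\psi_i:\ |I|\le2p,\ 0\le t_i\le1\Big\}.
$$
This set is star-shaped about $\widehat\zeta$ and has radius at most $Cn^{-1/2}$. On it, $\Omega$ is positive semidefinite with $\|\Omega\|\le\sqrt n$. Hence $0\le V\le N^2$, $\Lambda\ge1$ and $\eta\ge n^{-1/2}$.

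Each of $N^2$ and $R^2$ is the sum of squares of a family of polynomials whose derivatives are in the family or zero. Thus, for $1\le r\le2p$, on $\mathcal Z$,
$$
\|D^rN\|\le CN,\quad \|D^rR\|\le CR,\quad \|D^r\delta\|\le C\delta,\quad
\|D^rV\|\le C\Big(NR+\frac{N^2}{\sqrt n}\Big)=CN^2\delta. \tag{5}
$$
In the last bound, derivatives in $y$ alone contribute $NR$, and those involving $\Omega$ contribute $N^2/\sqrt n$. Where $V>0$ we have $N^2\delta\le\eta V$. So the derivatives of $\ell$ up to order $2p$ are bounded by $C$ wherever $\ell\ge0$. It follows that $\max(\ell,0)$ varies by at most a constant $C_0$ over $\mathcal Z$.

If $\ell\le L_1$ throughout $\mathcal Z$, then $\phi_P=\alpha$. Otherwise let $j$ be the largest index with $\max_{\mathcal Z}\ell>L_j$. Provided $L_j\ge\max(1,2C_0)$, we have $L_j/2\le\ell\le L_{j+1}$ on $\mathcal Z$. There
$$
g=g_{j-1}+\chi(\ell/L_j)(g_j-g_{j-1}),\qquad \eta\le e^{-L_j/2}. \tag{6}
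$$

**Step 2: derivatives of $F$.** By (5), $\|D^r\mathcal T\|\le C\Lambda(1+|\mathcal T|)$ on $\mathcal Z$ for $1\le r\le 2p$. The chain rule, (4) and (6) then give
$$
\|D^rF\|\le C_j\Lambda^r/B\quad(0\le r\le2p),\qquad B=V(1+\mathcal T^2)=V+P(y)^2. \tag{7}
$$
The logarithms of $V$, $N$ and $\delta$ have bounded gradients on $\mathcal Z$. The gradient of $\log(1+\mathcal T^2)$ is at most $C\Lambda$, and $\Lambda n^{-1/2}\le\eta\le1$. All these quantities are therefore comparable across $\mathcal Z$. So (7) holds on all of $\mathcal Z$ with its right side evaluated at $\widehat\zeta$.

From now on, quantities without arguments are evaluated at $\widehat\zeta$, and $O(\cdot)$ hides a constant $C_j$.

**Step 3: expansion.** Put $u_i=\xi_i-\bar\xi$, so that $\sqrt n\,\xi_i=y+\sqrt n\,u_i$ and $\sum_iu_i=0$. By multilinearity,
$$
n^{p/2}\kappa(\xi_{i_1},\dots,\xi_{i_p})=\sum_{S_1\subseteq\{1,\dots,p\}}n^{|S_1|/2}\frac{(p-|S_1|)!}{p!}\,D^{|S_1|}P(y)[u_{i_l}:l\in S_1].
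$$
Expand the second $\kappa$ factor likewise over $S_2\subseteq\{p+1,\dots,2p\}$, and let $S=S_1\cup S_2$.

Let $\mathsf d_l$ be the difference operator with increment $-n^{-1/2}\psi_{i_l}$, and let $\mathsf d_J=\prod_{l\in J}\mathsf d_l$. The last factor in (3) equals $\sum_{J\subseteq\{1,\dots,2p\}}\mathsf d_JF$. By (7), $|\mathsf d_JF|\le C_j(\Lambda/\sqrt n)^{|J|}/B$. This difference depends only on $(i_l)_{l\in J}$. Extend it by zero when those indices are not distinct.

The term indexed by $(S_1,S_2,J)$ sums to zero over each coordinate in $S\setminus J$. Let $s=|S\setminus J|$. By Lemma A.2, the average of this term is at most
$$
C_j\Lambda^{2p}\,\frac{\|D^{|S_1|}P\|\,\|D^{|S_2|}P\|}{B}\;n^{-|J\setminus S|/2-(\lceil s/2\rceil-s/2)}
$$
in absolute value. We have $\|D^rP\|\le\Lambda\sqrt B$ for all $r\ge0$, and $\|D^rP\|\le\delta\Lambda\sqrt B$ for $r\ge2$. So the term is $O(\eta)$ unless $|S_1|\le1$, $|S_2|\le1$, $J\subseteq S$ and $s$ is even.

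Four groups of terms remain. Put
$$
a_i=\nabla P(y)^\top u_i,\qquad \omega=\frac1n\sum_ia_i\psi_i,\qquad \rho=\frac1{nV}\sum_ia_i^2 .
$$
Then $|a_i|\le2N$. Euler's identity $\nabla P(y)^\top y=pP(y)$ gives $\rho=1-p^2\mathcal T^2/n\in[0,1]$. By Taylor's theorem and (7), the groups contribute as follows.

- $S=J=\varnothing$ contributes $P^2F$.
- The $2p$ terms with $|S|=1$ and $J=S$ contribute $-2P\,DF[\omega]+O(\Lambda^3/\sqrt n)$.
- The $p^2$ terms with $|S_1|=|S_2|=1$ and $J=\varnothing$ contribute $nF\operatorname{avg}_{i\ne i'}a_ia_{i'}=-\rho VF\,n/(n-1)$.
- The $p^2$ terms with $|S_1|=|S_2|=1$ and $J=S$ contribute $D^2F[\omega,\omega]+O(\Lambda^5/\sqrt n)$. This error includes restoring the pairs $i=i'$.

Set $e=\omega/\sqrt V$, so that $\|e\|\le\sqrt2$ by Cauchy–Schwarz. Since $2p+2\ge5$,
$$
\phi_P-\alpha=(\mathcal T^2-\rho)g-2\mathcal T\,V\partial_eF+V\partial_e^2F+O(\eta). \tag{8}
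$$

**Step 4: the Stein operator.** We have $\partial_eP=\rho\sqrt V$ and $|\partial_e^2P|\le2R\le2\eta\sqrt V$. With (5), this gives
$$
\partial_e\mathcal T=\rho+O(\eta|\mathcal T|),\qquad \partial_e^2\mathcal T=O\{\eta(1+|\mathcal T|)\}.
$$
The first two derivatives of $\chi(\ell/L_j)$ are $O(1/L_j)$, and $\eta\le2/L_j$ by (6). Let primes denote derivatives of $g$ in its first argument. By (4),
$$
V\partial_eF=\rho g'+O\Big(\frac1{L_j(1+\mathcal T^2)}\Big),\qquad V\partial_e^2F=\rho^2g''+O(1/L_j).
$$
Substitute these into (8). Replacing $\rho$ by 1 changes the result by at most
$$
C\,\frac{\mathcal T^2}n\big(|g|+|\mathcal Tg'|+|g''|\big)=O(1/n)=O(\eta).
$$
The differential equation in (4) now yields
$$
\Big|\phi_P-\big\{(1-\chi)H_{j-1}(\mathcal T)+\chi H_j(\mathcal T)\big\}\Big|\le C_j/L_j,\qquad \chi=\chi(\ell/L_j). \tag{9}
$$

**Step 5: the thresholds.** Both $H_{j-1}$ and $H_j$ take values in $[\epsilon_j,1-\epsilon_j]$, where $\epsilon_j=\min(\alpha,1-\alpha)/(j+1)$. With $L_0=0$ and $C_j$ as in (9), set
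$$
L_j=\max\{1,\ 2C_0,\ 4L_{j-1},\ C_j/\epsilon_j\}. \tag{10}
$$
Then (9) proves (a).

If $\eta(\widehat\zeta)$ is small, the index $j$ of Step 1 is large. Moreover, $\epsilon_j\to0$, and $H_j(s)\to\mathbf 1\{|s|>z\}$ uniformly on $||s|-z|\ge\varepsilon$. So (9) also proves (c). ∎

### Proof of Theorem 3.4

Write $P_t=\mathsf N-t\mathsf D$. Then $\mathbb P(t\in\mathcal C)=1-\mathbb E\phi_{P_t}$, and the finite-sample claims follow from (1) and Theorem 3.3(b).

For the asymptotic claim, note that $\eta$ and $|\mathcal T|$ are unchanged when $P$ is rescaled. The polynomials $P_t/\sqrt{1+t^2}$, together with $\pm\mathsf D$, form a compact family. For each member $Q$, Euler's identity gives
$$
\mathbb E(\nabla Q(\mu)^\top\xi)^2=\operatorname{Var}(\nabla Q(\mu)^\top\xi)+p^2Q(\mu)^2>0 .
$$
Indeed, $Q(\mu)=0$ only at $t=\theta$, where the variance is a positive multiple of $\sigma^2$. By compactness and the law of large numbers, with probability tending to one and uniformly over the family,
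$$
V\asymp N^2\asymp n^{p-1},\qquad R^2=O(n^{p-2}).
$$
Hence $\sup_t\eta=O_p(n^{-1/2})$.

Let $\widehat v_t^{\,2}=n^{-1}\sum_i(\nabla P_t(\bar\xi)^\top\xi_i)^2$. Then
$$
|\mathcal T_t|=\sqrt n\,|\mathsf D(\bar\xi)|\,|\widehat\theta-t|/\widehat v_t .
$$
Also $|\widehat v_t-\widehat v_{\widehat\theta}|\le\|\nabla\mathsf D(\bar\xi)\|\,|t-\widehat\theta|$, and $\widehat v_{\widehat\theta}\to|\mathsf D(\mu)|\sigma$ in probability. Thus, with probability tending to one, $|\mathcal T_t|\le z-\varepsilon/2$ throughout the smaller interval, and $|\mathcal T_t|\ge z+\varepsilon/2$ everywhere outside the larger one.

By Theorem 3.3(c), $\phi_{P_t}$ tends in probability to 0 uniformly on the first set and to 1 uniformly on the second. Since $0<\nu<1$ almost surely, the inclusions follow. ∎

### Proof of Theorem 3.6

(a) Put $\widetilde c=(c^\top,G^\circ)^\top$. For $|I|=p=d+1$,
$$
\det\Big(\sum_{i\in I}t_i\widetilde c_i\widetilde b_i^\top\Big)=\det(\widetilde c_I)\det(\widetilde b_I)\prod_{i\in I}t_i .
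$$
So $\kappa((\xi_i)_{i\in I})$ is a constant times $\det(\widetilde c_I)\det(\widetilde b_I)$.

Under the stated conditioning, the $\widetilde c_i$ are fixed and the $\widetilde b_i$ are independent. By Assumption 1 and the bridge equation, their means are orthogonal to $(-\beta^\top,1)^\top$. By multilinearity, $\det(\widetilde b_I)$ has conditional mean zero. The other two factors in each term of (3) involve other units, so every term has conditional mean zero.

(b) Sufficiency follows in the same way. For necessity, define a multilinear form on $(\mathbb R^{2d})^n$ by
$$
\Psi(\pi_1,\dots,\pi_n)=\sum_{v_1,\dots,v_n}\{\phi(v_1,\dots,v_n)-\alpha\}\prod_i\pi_i(v_i),
$$
where each $v_i$ ranges over the values of $(A,Z)$. For $q\in(0,1)^d$, the hyperplane $\{\pi:\sum_{a,z'}(a-q(z'))\pi(a,z')=0\}$ contains a strictly positive vector. It is therefore spanned by probability vectors, and $\Psi$ vanishes whenever all $\pi_i$ lie in it.

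Choose linear coordinates on $\mathbb R^{2d}$ whose first $d+1$ entries are $\sum_v\widetilde b(v)\pi(v)$. Across the $n$ units, these entries form a $(d+1)\times n$ matrix $E$. We have shown that $\Psi=0$ when the last row of $E$ is the combination of the other rows with coefficients $q$. This is a polynomial identity in $q$ and the remaining coordinates, so it extends to all complex values. Such matrices are dense among those of rank at most $d$. Hence $\Psi=0$ whenever $\operatorname{rank}E\le d$.

If $n\le d$, this says $\Psi\equiv0$. Otherwise we use the theorem that the minors of a fixed size of a generic matrix over a field generate a prime ideal [21]. By the Nullstellensatz, $\Psi=\sum_I\det(E_I)\Psi_I$ for some polynomials $\Psi_I$.

Take real parts and keep the component of degree one in each $\pi_i$. Then $\Psi_I$ is multilinear in $(\pi_i)_{i\notin I}$ and involves no other variable. Evaluating at point masses gives the representation. ∎

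### Proof of Theorem 3.7

After orthogonal changes of basis, assume $\mu_n=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Then $y=\sqrt n\,\bar\xi=\sqrt n\mu_n+O_p(1)$ has singular values $\widehat\lambda_i=\sqrt n\lambda_i+O_p(1)$.

The nonzero entries of $D^r\det(y)$ are, up to sign, the minors of size $p-r$. Hence $\|D^r\det(y)\|\asymp\widehat\lambda_1\cdots\widehat\lambda_{p-r}$. When $\widehat\lambda_d\ge1$, this gives
$$
N\asymp\|\nabla P\|,\qquad R/N\asymp1/\widehat\lambda_d,\qquad |\mathcal T|\ge|P|/N\asymp\widehat\lambda_p . \tag{11}
$$

(a) Partition $y$ into blocks of sizes $d$ and 1. Then $y_{11}^{-1}=o_p(1)$, and the other blocks are $O_p(1)$. Let $E_{pp}$ be the matrix with a single 1 in position $(p,p)$. From $\det y=\det(y_{11})(y_{22}-y_{21}y_{11}^{-1}y_{12})$ we get
$$
P=\det(y_{11})\{y_{22}+o_p(1)\},\qquad \nabla P=\det(y_{11})\{E_{pp}+o_p(1)\}.
$$
Thus $V=\det(y_{11})^2\{\sigma_n^2+o_p(1)\}$. By (11), $\Lambda=O_p(1)$ and $\eta=o_p(1)$. Also $|\mathcal T|=|y_{22}|/\sigma_n+o_p(1)$, and $y_{22}/\sigma_n\Rightarrow\mathcal N(r,1)$ by Lindeberg's theorem. Theorem 3.3(a) and (c) give the stated power.

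For the upper bound, tilt the law by a density proportional to $1+t\xi_{pp}$, where $t=s/(\sqrt n\sigma_n)$. The new mean is proportional to $\mu_n+t\,\mathbb E[\xi\xi_{pp}]$. Uniformly for bounded $s$, the upper block of this matrix is eventually invertible, with Schur complement
$$
\lambda_p+t\sigma_n^2+O(t^2/\lambda_d)=\frac{\sigma_n}{\sqrt n}\{r+s+o(1)\}.
$$
So the null holds at some $s_n\to-r$, and eventually fails at each fixed $s\ne-r$.

The log likelihood ratio against $s=0$ is $s(y_{22}/\sigma_n-r)-s^2/2+o_p(1)$. These experiments therefore converge to the shift experiment $\mathcal N(s,1)$. Their power functions are equicontinuous in $s$, because the scores have bounded variance. By [22, Theorem 15.1], every subsequential limit of power functions is the power function of a test in the limit experiment.

For a sequence of unbiased tests, the limiting test is unbiased at level $\alpha$ for the hypothesis $s=-r$. The two-sided normal test is uniformly most powerful among such tests. Its power at $s=0$ is $\Phi(r-z)+\Phi(-r-z)$.

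(b) Suppose $\sqrt n\lambda_p\to\infty$. The eigenvalue condition gives $V\asymp\|\nabla P\|^2$ with probability tending to one. By (11), $\eta\to0$ and $|\mathcal T|\to\infty$ in probability. Hence $\mathbb E\phi_{\det}\to1$.

Otherwise $\lambda_p=O(n^{-1/2})$ along a subsequence. Solve $\mathbb E[\xi\langle\Xi,\xi\rangle]=-\lambda_pE_{pp}$ for the matrix $\Xi$. The eigenvalue condition gives $\|\Xi\|=O(n^{-1/2})$. Tilting by a density proportional to $1+\langle\Xi,\xi\rangle$ produces a law with singular mean.

The $n$-sample likelihood ratio of this null law to the true law has second moment at most a constant $C'$. By Cauchy–Schwarz, every level-$\alpha$ test $\phi$ satisfies $(1-\alpha)^2\le C'\,\mathbb E(1-\phi)$ along the subsequence. Its power cannot tend to one. ∎
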